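# Lossless update in hierarchies of graphs is undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** A lower bound is established for the problem of undoing updates in hierarchies of finite simple directed graphs. A sesqui-pushout rewrite of a schema, propagated canonically to the data, is called lossless if every data graph can be recovered, up to isomorphism, from its updated form. Losslessness is shown to be undecidable for a single rule that rewrites a fixed two-node schema to itself. It is decidable for schemas with one node, by a theorem of Lovász, and the dual problem for forward propagation is also decidable. The result is obtained from a stronger one: every recursively enumerable set consists of those $n$ for which a history made of three fixed rules, the second repeated $n$ times, loses information. As an application, it is shown that no algorithm can distinguish, on a fixed three-node schema, updates whose undoing requires no record of the data from those that require a record of linear size.

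## 1 Introduction

We present a limit on what can be known about an update in the knowledge representation framework of Harmer and Oshurko [8]. In that framework, graphs are arranged in a hierarchy by typing homomorphisms. One of them is modified by sesqui-pushout (SqPO) rewriting [2], and the modification is *propagated* to the others so that the hierarchy remains valid.

We need only the smallest non-trivial hierarchy, a data graph $G$ typed by a schema $T$, and only *canonical* propagation, which involves no choices by the user. Cloning or deleting an element of $T$ clones or deletes its instances in $G$, while merging elements of $T$ retypes their instances. We call the update *lossless* if non-isomorphic data graphs always remain non-isomorphic. Graphs are compared as typed graphs, so their nodes carry no keys.

The main contribution of this paper is to prove that losslessness is undecidable, even when the schema, before and after the update, is the complete graph with loops on two nodes.

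### Audit trails

Harmer and Oshurko close [8] by asking what an *audit trail* must store in order to determine whether an update can be undone. They identify propagation as the source of the difficulty. Their sequel [9] constructs a trail that records a rule for each graph of the hierarchy. The rule recorded for the data contains the part of the data affected by the update, which may be all of it.

The natural improvement would be to record only the rule applied to the schema, whenever this is enough to restore any data graph. It is enough precisely when the update is lossless. Our result shows that this improvement cannot be made in full: every sound, mechanically checkable criterion must reject some lossless updates (Corollary 10). With three nodes in the schema, one cannot even separate the updates that need no bits about the data from those that need a number of bits linear in its size (Theorem 11).

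The obstacle is specific to backward propagation. If an update of $G$, propagated canonically forwards, loses information about the graph that types $G$, then it already does so for graphs with at most one node more than $G$ (Proposition 2).

### Cancellation laws

If the schema is a single node with a loop, an update replaces $G$ by its product $G\times S$ with a fixed graph. Losslessness is then the cancellation law
$$G\times S\cong G'\times S\ \Longrightarrow\ G\cong G'.$$
Lovász [13] determined exactly when this holds, and his criterion can be checked in polynomial time. Our result shows that it has no effective extension to schemas with two nodes.

There is a similar contrast for repeated updates. Fix three updates and consider the history that applies the first once, the second $n$ times and the third once. For multi-sets, the set of $n$ for which this history loses information is ultimately periodic. For graphs, it can be any recursively enumerable (r.e.) set (Theorem 9).

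### Related work

Reversible SqPO rewriting was studied by Danos et al. [3] and extended to hierarchies in [9]. Reversibility concerns one application of a rule, to known graphs, and asks that the reversed rule restore them. Losslessness concerns all data graphs and allows any method of recovery.

Our basic tool is Lovász's method of counting homomorphisms [12]. Our use of directed cycles to make cancellation fail comes from [13]; see [1] for a recent adaptation to evolution algebras. These works cancel a single factor of a product. To our knowledge, the decidability of cancellation for a general span of graphs has not previously been settled.

In database theory, determinacy is undecidable for conjunctive views [4] and, under bag semantics, for unions of Boolean conjunctive queries [10]. Those results use queries that combine several facts of the database. Here, each node or edge of the output is a copy of one typed node or edge of the input, and the data is subject to no constraint other than its typing.

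The closest precedent for our method is due to Grabowski [5], who encodes machines in the kernels of elements of the group ring of a product of lamplighter groups. Our counters are manipulated by linear transducers of the kind that generate lamplighter groups [6, 15], and Proposition 5 is a form of Stallings' folding argument [16]. Our setting raises two further problems: the simulation must behave correctly on every graph, including those that encode nothing, and a rule has no negative coefficients.

## 2 Preliminaries

In this section, we recall the part of the theory of propagation that we need and fix our notation for counting homomorphisms. A *graph* is finite and directed, and may have loops but no parallel edges. We write $|G|$ for its number of nodes. *Connected* means non-empty and weakly connected.

### 2.1 Updates and their propagation

An *update* $U:T\rightsquigarrow T'$ is a span of graphs
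$$T\xleftarrow{\ \lambda\ }S\xrightarrow{\ \rho\ }T'.$$
Every SqPO rewrite of $T$ yields such a span, through a final pullback complement followed by a pushout (PO). Conversely, every span is an SqPO rule, and applying it at the identity instance yields that same span.

A *$T$-graph* is a graph $G$ with a homomorphism $h:G\to T$. Isomorphisms of $T$-graphs must preserve types.

**Definition.** The *canonical backward propagation* of $U$ sends a $T$-graph $G$ to the pullback (PB) of $h$ and $\lambda$, typed by $T'$ through $\rho$. We denote the result by $U(G)$. The update is *lossless* if $U(G)\cong U(G')$ implies $G\cong G'$ for all $T$-graphs $G,G'$, and *lossy* otherwise.

This is the construction of [8, section 4.2], with no strict or clean-up phase, followed by the retyping induced by $\rho$. The nodes of $U(G)$ are the pairs $(g,s)$ with $h(g)=\lambda(s)$, and such a pair has type $\rho(s)$. There is an edge from one pair to another when there is an edge in both coordinates.

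The *composite* $VU$ of consecutive updates is the usual composite of spans by PB, so that $(VU)(G)\cong V(U(G))$. The *sum* $U+V$ of updates with the same source and target is given by the disjoint union of their middle graphs, so that $(U+V)(G)\cong U(G)+V(G)$. We write $I$ for the identity update.

### 2.2 Counting homomorphisms

Let $\mathcal V(T)$ be the rational vector space whose basis consists of the isomorphism classes of connected $T$-graphs. We identify a $T$-graph with the sum of its components.

For a connected, untyped graph $F$, consider the real vector space with one basis vector $[x]$ for each homomorphism $x:F\to T$. For a $T$-graph $h:G\to T$, define
$$\langle F,G\rangle=\sum_{f:F\to G}[hf].$$
Since $F$ is connected, this is additive in $G$ and extends linearly to $\mathcal V(T)$. The following is the typed form of a result of Lovász [12].

**Proposition 1.** *If $X\in\mathcal V(T)$ and $\langle F,X\rangle=0$ for every connected $F$, then $X=0$.*

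*Proof.* After clearing denominators, write $X=G-G'$. Every connected $T$-graph has equally many type-preserving homomorphisms to $G$ and to $G'$. By taking products over components, so does every $T$-graph.

Each such homomorphism factors uniquely as the quotient by a type-respecting partition of the nodes, followed by an injective homomorphism. By induction on the number of nodes, the numbers of injective homomorphisms also agree. Hence each of $G$ and $G'$ maps injectively to the other. Since they are finite, they are isomorphic. ∎

A walk may traverse edges in either direction. Its *net length* is the number of forward steps minus the number of backward steps. In a connected graph $F$, the net lengths of the closed walks at a node form a subgroup $m\mathbb Z$ that does not depend on the node. We call $m\ge0$ the *period* of $F$.

Let $C_d$ be the directed cycle with nodes $\mathbb Z/d$ and edges $j\to j+1$. If $d\mid m$, there are exactly $d$ homomorphisms $F\to C_d$, and they differ by rotations. Otherwise there are none. If $m>0$, every homomorphism $F\to C_m$ is surjective on nodes and edges, because $F$ has a closed walk of net length $m$.

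## 3 Forward propagation

In this section only, the update $G\xleftarrow{\lambda}S\xrightarrow{\rho}G'$ is applied to the data, and the unknown is the typing $h:G\to T$. Canonical forward propagation replaces $T$ by the PO $T^+$ of $h\lambda$ and $\rho$, which types $G'$ [8, section 3.2].

Two typings of the same graph are isomorphic if there is an isomorphism of their targets that commutes with them. A *witness of loss* is a pair of non-isomorphic typings of $G$ that propagate to isomorphic typings of $G'$.

**Proposition 2.** *If an update of $G$ has a witness of loss, it has one whose targets have at most $|G|+1$ nodes. The existence of a witness is therefore decidable.*

*Proof.* Suppose first that a node $v$ lies outside the image of $\lambda$. Form $T$ by adding to $G$ a node $v'$ that has the same edges as $v$ to and from the other nodes, and a loop if $v$ has one. Add also an edge $v\to v'$. Consider the inclusion of $G$ and the typing that sends $v$ to $v'$ instead. They have the same composite with $\lambda$. An isomorphism between them would exchange $v$ and $v'$, which the last edge prevents.

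Suppose next that $\rho(s)=\rho(s')$ but $\lambda(s)\ne\lambda(s')$. Add to $G$ a new node with one incoming edge, either from $\lambda(s)$ or from $\lambda(s')$. The two inclusions form a witness, because the PO merges $\lambda(s)$ with $\lambda(s')$.

In the remaining case, the nodes of $T^+$ are those of $T$ together with those of $G'$ outside $\rho(S)$. The image of $G'$ meets $T$ in exactly the nodes of $h(G)$, and every new edge has both ends in the image of $G'$.

Let $h_i:G\to T_i$, for $i=1,2$, be a witness. An isomorphism between the propagated typings restricts to a bijection $\varphi$ from the nodes of $T_1$ to those of $T_2$. It satisfies $\varphi h_1=h_2$, and it preserves and reflects the edges having an end outside the image of $G$.

Replace each $T_i$ by its subgraph induced on $h_i(G)$. This replaces $T_i^+$ by its subgraph induced on the image of $G'$, so the propagated typings remain isomorphic. An isomorphism between the restricted typings of $G$ would have to agree with $\varphi$, and would make $\varphi$ an isomorphism between $h_1$ and $h_2$. The restricted typings therefore form a witness. ∎

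## 4 Backward propagation

We now return to updates of the schema and describe their effect by linear algebra.

### 4.1 The matrices of an update

**Definition.** For an update $U=(T\xleftarrow{\lambda}S\xrightarrow{\rho}T')$ and a connected graph $F$, the *matrix of $U$ at $F$* is the linear map
$$U_F[x]=\sum_{s:F\to S,\ \lambda s=x}[\rho s].$$

**Proposition 3.** *We have*
$$\langle F,U(G)\rangle=U_F\langle F,G\rangle,\qquad (VU)_F=V_FU_F,\qquad (U+V)_F=U_F+V_F.$$
*If $U_F$ is injective for every connected $F$, then $U$ is lossless.*

*Proof.* The first two identities express the universal property of the PB. The third holds because $F$ is connected. The last assertion follows from the first identity and Proposition 1. ∎

We also use rational linear combinations of updates. These act on $\mathcal V(T)$ and have matrices, both by linearity, and the identities above remain valid.

### 4.2 Multi-sets and schemas with one node

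Lovász's theorem [13] states that $G\times S\cong G'\times S$ implies $G\cong G'$, for all graphs $G,G'$, if and only if $S$ has no homomorphism to a disjoint union of directed cycles of prime lengths. Equivalently, some component of $S$ has period $1$.

**Proposition 4.** *Losslessness of $U:T\rightsquigarrow T'$ is decidable in polynomial time if $T$ has no edges or has only one node.*

*Proof.* If $T$ has no edges, a $T$-graph is a multi-set. The update acts on its vector of multiplicities by the matrix $U_\bullet$, where $\bullet$ is an isolated node. It is lossless precisely when this matrix has full column rank.

If $T$ is one node with a loop, regard $S$ as a $T'$-graph. Then
$$\langle F,U(G)\rangle=|\mathrm{Hom}(F,G)|\cdot\langle F,S\rangle .$$
By Proposition 1, $U(G)\cong U(G')$ if and only if every connected $F$ that maps to $S$ has equally many homomorphisms to $G$ and to $G'$. This condition does not involve $\rho$, so it is equivalent to $G\times S\cong G'\times S$. Lovász's theorem applies, and the period of each component can be computed from a spanning tree. ∎

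If $T$ has no edges, a history $U''U^nU'$ starting from $T$ is lossy precisely when $\det(H_n^{\mathsf T}H_n)=0$, where $H_n=U''_\bullet U_\bullet^nU'_\bullet$. These determinants form a rational linear recurrence sequence. By the Skolem–Mahler–Lech theorem [11], the zeros of such a sequence form an ultimately periodic set.

### 4.3 Folded updates

Let $T_2$ have nodes $0,1$ and all four possible edges. A $T_2$-graph is simply a graph whose nodes are coloured by bits. An update $T_2\rightsquigarrow T_2$ is a graph $S$ in which each node has an *input* bit, given by $\lambda$, and an *output* bit, given by $\rho$.

Two such updates play a special role. The update $\sigma$ exchanges the two colours. The update $C$ has middle graph $T_2\times C_3$, with the projection as both legs, and sends $G$ to $G\times C_3$. If $F$ has period $m$, then
$$C_F=\begin{cases}3I&\text{if }3\mid m,\\0&\text{otherwise.}\end{cases}\tag{1}$$
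The first case includes $m=0$.

For a combination $B$ of updates $T_2\rightsquigarrow T_2$, let $\|B\|$ be the supremum, over connected $F$, of the $\ell^1$ operator norm of $B_F$.

**Definition.** An update $T_2\rightsquigarrow T_2$ is *folded* if, for each node of its middle graph, the out-neighbours have distinct input bits and so do the in-neighbours.

**Proposition 5.** *Let $U=(T_2\xleftarrow{\lambda}S\xrightarrow{\rho}T_2)$ be folded.*

1. *We have $\|U\|\le|S|$.*
2. *Let $F$ be connected with period $m>0$, let $\pi:F\to C_m$, and let $z$ be a colouring of $C_m$. Every $s:F\to S$ with $\lambda s=z\pi$ equals $s'\pi$ for a unique $s':C_m\to S$, and $\lambda s'=z$.*

*Proof.* Since $F$ is connected and $U$ is folded, a homomorphism $s:F\to S$ is determined by $\lambda s$ and its value at one node. Each column of $U_F$ thus has sum at most $|S|$, which proves the first claim.

For the second, suppose that $\pi(u)=\pi(v)$. Every walk from $u$ to $v$ has net length divisible by $m$. By prefixing a closed walk, we obtain one of net length $0$. Along its image in $S$, the input bit of each node is $z(\pi(u)+j)$, where $j$ is the net length travelled so far.

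If this walk is non-empty, it has two consecutive steps in opposite directions. The nodes before and after these steps have the same input bit. They are both in-neighbours, or both out-neighbours, of the node between them, so they are equal. Deleting the two steps gives a shorter walk with the same properties. By induction, $s(u)=s(v)$.

Thus $s$ factors through $\pi$ on nodes. The claim follows because $\pi$ is surjective on nodes and edges. ∎

**Definition.** A combination $B$ is *tame* if $\|B\|$ is finite and $B_F$ commutes with $\sigma_F$ for every connected $F$. We write $\overline B=B+\sigma B\sigma$.

Linear combinations and composites of tame combinations are tame. The updates $I$, $\sigma$ and $C$ are tame, and so is $\overline U$ whenever $U$ is folded.

### 4.4 Example

Let us call the colours white and black. The update $I+\sigma$ is lossy, since it confuses a white node with a black one.

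The update $I+2\sigma$ is lossless by Proposition 3, because $\sigma_F$ has eigenvalues $\pm1$. However, no update undoes it. Such an update would send an isolated white node to $x$ nodes and an isolated black node to $y$ nodes, with $x+2y=2x+y=1$.

Finally, consider $U=C+I+\sigma$. Its matrix at every tree is $4I+\sigma_F$, which is invertible. Let $G$ consist of three white nodes with loops and one black directed triangle. Then $C(G)$ and $C(\sigma G)$ both consist of three triangles of each colour, so $U(G)\cong U(\sigma G)$. The loss is thus visible only on cycles. In the next section, we make the length of those cycles depend on a computation.

## 5 Simulating counter machines

A *counter machine* has states $2,\dots,r$ and $k\ge1$ counters with values in $\mathbb N$. Each state carries one instruction, of one of two forms:

- $\mathsf{inc}(i,q')$ increments counter $i$ and moves to $q'$.
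- $\mathsf{dec}(i,q',q'')$ moves to $q'$ if counter $i$ is zero, and otherwise decrements it and moves to $q''$.

Every configuration $\kappa=(q;c_1,\dots,c_k)$ has exactly one successor. The *run on $n$* is the infinite sequence $\kappa_0,\kappa_1,\dots$ that starts from $\iota_n=(2;n,0,\dots,0)$. It is *bounded* if its counter values are bounded.

Fix an r.e. set $Z\subseteq\mathbb N$. By Minsky's theorem [14], some counter machine with an additional halt instruction halts exactly on the inputs in $Z$. Make it increment a fresh counter after each increment or test, and replace halting in a state $q$ by $\mathsf{dec}(1,q,q)$. We obtain a machine, fixed from now on, *whose run on $n$ is bounded if and only if $n\in Z$*.

### 5.1 Counters as sequences

We work with sequences $w:\mathbb Z\to\mathbb F_2$ and write $\mathbf 1$ for the constant sequence of ones. Let $E$ be the shift, $(Ew)_j=w_{j+1}$, and set
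$$\Delta=E+1,\qquad\Theta=E^2+E+1.$$

**Definition.** The counter value $c$ is represented by the elements of $W_c=\{w:\Delta^cw=\mathbf 1\}$.

Thus $W_0=\{\mathbf 1\}$, and $\mathbf 1\notin W_c$ for $c>0$. The map $\Delta$ is surjective, and its kernel consists of the two constant sequences. It therefore maps $W_{c+1}$ two-to-one onto $W_c$, and $|W_c|=2^c$.

**Proposition 6.** *Let $\ell\ge1$ be prime to $3$, and let $N$ be the largest power of $2$ dividing $\ell$.*

1. *If $c<N$, every element of $W_c$ is $\ell$-periodic. If $c\ge N$, none is.*
2. *The map $\Theta$ permutes the $\ell$-periodic sequences, and permutes $W_c$ for each $c<N$.*

*Proof.* The annihilator of $w\in W_c$ in $\mathbb F_2[E]$ contains $\Delta^{c+1}$ but not $\Delta^c$, so it is generated by $\Delta^{c+1}$. Hence $w$ is $\ell$-periodic exactly when $\Delta^{c+1}$ divides $E^\ell+1=(E^{\ell/N}+1)^N$. Since $\ell/N$ is odd, $\Delta$ divides this polynomial exactly $N$ times.

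The roots of $\Theta$ are the primitive cube roots of unity, so $\Theta$ is invertible modulo $E^\ell+1$. It commutes with $\Delta$ and fixes $\mathbf 1$, so it maps the finite set $W_c$ injectively to itself when $c<N$. ∎

### 5.2 Configurations as colourings

Set $K=3(r+k)+1$, which is prime to $3$.

**Definition.** For a state $q$ and a tuple $w=(w^1,\dots,w^k)$ of sequences, the *code* $z(q,w):\mathbb Z\to\{0,1\}$ has the block
$$1^q\ 0^{K-q-2k}\ w^1_j\,0\ w^2_j\,0\ \cdots\ w^k_j\,0$$
in positions $jK,\dots,jK+K-1$, for each $j\in\mathbb Z$. The offsets in $\mathbb Z/K$ occupied by $w^1_j,\dots,w^k_j$ are the *data offsets*.

The maximal runs of two or more ones in a code are exactly the headers $1^q$. Moreover, every code contains $r+1$ consecutive zeros, and none contains $r+1$ consecutive ones. This gives two properties:

- **(a)** If the translate of $z(q,w)$ by $d$ equals $z(p,w')$, then $p=q$ and $K\mid d$.
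- **(b)** No translate of a code is the complement of a code.

Let $F$ be connected with period $m=K\ell$, where $3\nmid\ell$, and let $N$ be the largest power of $2$ dividing $\ell$. A configuration *fits* $F$ if all its counters are smaller than $N$. By Proposition 6, the codes that represent it are then colourings of $C_m$.

**Definition.** For $\pi:F\to C_m$ and a configuration $\kappa=(q;c_1,\dots,c_k)$ that fits $F$, let $e_\pi(\kappa)$ be the average of the basis vectors $[z(q,w)\pi]$ over $w\in W_{c_1}\times\dots\times W_{c_k}$. If $\kappa$ does not fit, set $e_\pi(\kappa)=0$.

### 5.3 Instructions as updates

A *transducer* on a finite set $\Omega$ is a set of transitions $y\xrightarrow{b|b'}y'$, with $y,y'\in\Omega$, input bit $b$ and output bit $b'$. We require that distinct transitions with the same source have distinct inputs, and likewise for those with the same target. We use four transducers:

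- $\tau_+$ has $\Omega=\mathbb F_2$ and the transitions $y\xrightarrow{\,b\,|\,y\,}y+b$.
- $\tau_-$ has $\Omega=\mathbb F_2^2$ and the transitions $(y,y')\xrightarrow{\,b\,|\,y+y'\,}(y',y+y'+b)$.
- $\tau_{11}$ and $\tau_{10}$ each have one state and one transition, labelled $1|1$ and $1|0$ respectively.

The bi-infinite paths of $\tau_+$ with input $u$ correspond to the solutions of $\Delta y=u$, and have output $y$. Those of $\tau_-$ correspond to the solutions of $\Theta y=u$, and have output $\Delta y$.

Given machine states $q,q'$ and transducers $\tau_1,\dots,\tau_k$ on a common set $\Omega$, we construct the middle graph of an update $T_2\rightsquigarrow T_2$ as follows.

- For each non-data offset $j$ and each $y\in\Omega$, there is a node $(j,y)$. Its input and output are the bits at offset $j$ in the blocks for $q$ and $q'$ respectively.
- If neither $j$ nor $j+1$ is a data offset, there is an edge $(j,y)\to(j+1,y)$.
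- If $j$ is the $i$th data offset, each transition $y\xrightarrow{b|b'}y'$ of $\tau_i$ gives a node at offset $j$, with input $b$ and output $b'$. This node has an edge from $(j-1,y)$ and an edge to $(j+1,y')$.

The update is folded, by our requirement on transducers. The offsets define a homomorphism from its middle graph to $C_K$.

We need two special cases. In $\mathsf{op}(q,i,\tau,q')$, the $i$th transducer is $\tau$, and the others copy their input by the transitions $y\xrightarrow{b|b}y$. In $\mathsf{reset}(q)$, we have $q'=2$, the set $\Omega$ is a singleton, and every transducer has the transitions $0|1$ and $1|1$.

**Definition.** If the instruction of $q$ is $\mathsf{inc}(i,q')$, set
$$A_q=\tfrac12\,\mathsf{op}(q,i,\tau_+,q').$$
If it is $\mathsf{dec}(i,q',q'')$, set
$$A_q=\mathsf{op}(q,i,\tau_{11},q')+\mathsf{op}(q,i,\tau_-,q'')-\mathsf{op}(q,i,\tau_{10},q'').$$
Finally, set
$$A=\sum_q\overline{A_q},\qquad J=\overline{\mathsf{op}(2,1,\tau_+,2)},\qquad R=\sum_q\overline{\mathsf{reset}(q)}.$$

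Note that $J$ and $R$ are tame updates, and that $2A$ is a difference of two tame updates. The next proposition shows that $A$ performs a step of the machine, $R$ restarts it and $J$ increases its input.

**Proposition 7.** *Let $F$ be connected with period $m=K\ell$, where $3\nmid\ell$, and let $\pi:F\to C_m$.*

1. *If $\kappa$ fits $F$ and has successor $\kappa'$, then $A_Fe_\pi(\kappa)=e_\pi(\kappa')$.*
2. *For every $n$, $J_Fe_\pi(\iota_n)=2e_\pi(\iota_{n+1})$.*
3. *If $\kappa$ fits $F$, then $R_Fe_\pi(\kappa)=e_\pi(\iota_0)$.*
4. *The whole image of $R_F$ lies in the span of the vectors $e_{\pi'}(\iota_0)$ and $\sigma_Fe_{\pi'}(\iota_0)$, for $\pi':F\to C_m$.*

*Proof.* Let $U$ be $\mathsf{op}(q,i,\tau,q')$ or $\mathsf{reset}(q)$, with middle graph $S$, and let $w$ be a tuple of $\ell$-periodic sequences. By Proposition 5, the terms of $U_F[z(p,w)\pi]$ correspond to the homomorphisms $C_m\to S$ with input $z(p,w)$. The same holds for the complementary colouring.

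The input of any homomorphism $C_m\to S$ is a translate of a code with state $q$. By (b), $U_F$ annihilates $\sigma_F[z(p,w)\pi]$, so $\overline U$ and $U$ have the same effect on $[z(p,w)\pi]$. By (a), this effect is zero unless $p=q$, in which case the homomorphisms concerned preserve offsets.

For $\mathsf{reset}(q)$, there is exactly one such homomorphism, and its output is $z(2,(\mathbf 1,\dots,\mathbf 1))$. This proves claim 3.

For $\mathsf{op}(q,i,\tau,q')$, these homomorphisms correspond to the $\ell$-periodic paths of $\tau$ with input $w^i$. Each contributes $[z(q',w')\pi]$, where $w'$ is obtained from $w$ by replacing $w^i$ with the output of the path. Let $w^i$ range over $W_c$, where $c<N$, and consider three cases.

*Increment.* The solutions of $\Delta y=w^i$ enumerate $W_{c+1}$, each element occurring once. By Proposition 6, all are $\ell$-periodic if $c+1<N$, and none is otherwise. Since $|W_{c+1}|=2|W_c|$, the result in either case is twice the vector of the incremented configuration. This proves claim 1 for increments. It also proves claim 2 when $\iota_n$ fits; otherwise both sides of that claim are zero.

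*Decrement with $c>0$.* Since $w^i\ne\mathbf 1$, neither $\tau_{11}$ nor $\tau_{10}$ has a path. By Proposition 6, $\Theta y=w^i$ has exactly one $\ell$-periodic solution, and these solutions enumerate $W_c$. Their outputs $\Delta y$ cover $W_{c-1}$ twice, so the average is $e_\pi(\kappa')$.

*Decrement with $c=0$.* Here $w^i=\mathbf 1$. The only $\ell$-periodic path of $\tau_-$ has $y=\mathbf 1$ and output zero. Its contribution is cancelled by that of $\tau_{10}$, and the remaining contribution, from $\tau_{11}$, is $e_\pi(\kappa')$.

For claim 4, let $s$ be any homomorphism from $F$ to the middle graph of $\mathsf{reset}(q)$. Its offsets define a homomorphism $F\to C_K$, which is the reduction modulo $K$ of some $\pi':F\to C_m$. The output of a node depends only on its offset, so $[\rho s]=e_{\pi'}(\iota_0)$. The summands $\sigma\,\mathsf{reset}(q)\,\sigma$ give the complementary vectors. ∎

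### 5.4 Detecting bounded runs

Proposition 7 says nothing about the effect of $A$ on colourings that encode no configuration. We control these by adding a large multiple of the identity.

Fix an integer $a>\max(1,\|A\|)$ and define the tame combinations
$$R_n=2^{-n}J^nR,\qquad M_n=aI-A-(a-1)R_n,\qquad D_n=C+(3I-C)M_n.$$
Informally, $M_nv=0$ says that $v$ is stationary for a process that takes a step with probability $1/a$ and otherwise restarts from $\iota_n$. This process loses mass whenever a counter overflows.

**Proposition 8.**

1. *If the run on $n$ is unbounded, then $(D_n)_F$ is invertible for every connected $F$.*
2. *If it is bounded, there is a non-zero combination $X\in\mathcal V(T_2)$ of coloured directed cycles such that $\sigma X=-X$ and $D_nX=0$.*

*Proof.* We omit the subscript $F$ from matrices and write $m$ for the period of $F$.

*Unbounded runs.* If $3\mid m$, then $D_n=3I$ by (1). Otherwise $D_n=3M_n$. If moreover $K\nmid m$, then $F$ maps to none of the middle graphs of section 5.3, so $A=R=0$ and $M_n=aI$.

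There remains the case $m=K\ell$ with $3\nmid\ell$. Let $\theta\ge0$ be the first time at which the configuration $\kappa_\theta$ does not fit $F$. By Proposition 7,
$$R_nA^te_\pi(\kappa_0)=\begin{cases}e_\pi(\kappa_0)&\text{if }t<\theta,\\0&\text{if }t\ge\theta.\end{cases}$$
The same proposition shows that the image of $R_n$ lies in the span of the vectors $e_\pi(\kappa_0)$ and $\sigma e_\pi(\kappa_0)$. Since $A$ and $R_n$ commute with $\sigma$, every $u$ in that image satisfies
$$R_nA^tu=u\quad(t<\theta),\qquad R_nA^tu=0\quad(t\ge\theta).\tag{2}$$

Suppose that $M_nv=0$ and put $u=R_nv$, so that $(aI-A)v=(a-1)u$. Since $\|A\|<a$,
$$v=(a-1)\sum_{t\ge0}a^{-t-1}A^tu.\tag{3}$$
Applying $R_n$ and using (2), we obtain $u=(1-a^{-\theta})u$. Hence $u=0$, and $v=0$ by (3).

*Bounded runs.* Choose a power of two $N_0$ greater than every counter value in the run, and put $m_0=KN_0$. For a configuration $\kappa=(q;c_1,\dots,c_k)$ of the run, let $\Gamma(\kappa)\in\mathcal V(T_2)$ be the average of the cycles $C_{m_0}$ coloured by $z(q,w)$, over $w\in W_{c_1}\times\dots\times W_{c_k}$. Define
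$$Y=\sum_{t\ge0}a^{-t}\,\Gamma(\kappa_t),\qquad X=(3I-C)(I-\sigma)Y.$$
The run is ultimately periodic, so $Y$ is a finite combination of cycles with positive rational coefficients.

By (b), no cycle occurs in both $Y$ and $\sigma Y$, so $(I-\sigma)Y\ne0$. Since $3\nmid m_0$, the update $C$ turns each cycle of length $m_0$ into one of length $3m_0$. Hence $X$ is a non-zero combination of cycles. It satisfies $\sigma X=-X$ because $C$ commutes with $\sigma$.

By Proposition 1, it remains to show that $D_n\langle F,X\rangle=0$ for every connected $F$. If $3\mid m$ or $m_0\nmid m$, then $\langle F,X\rangle=0$. Otherwise, every $\kappa_t$ fits $F$, and each homomorphism $F\to C_{m_0}$ is the reduction of exactly $m/m_0$ homomorphisms $\pi:F\to C_m$. Therefore
$$\langle F,X\rangle=\frac{3m_0}{m}\,(I-\sigma)\sum_\pi v_\pi,\qquad\text{where }v_\pi=\sum_{t\ge0}a^{-t}e_\pi(\kappa_t).$$
By Proposition 7, $(aI-A)v_\pi$ telescopes to $a\,e_\pi(\kappa_0)$, while
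$$(a-1)R_nv_\pi=(a-1)\sum_{t\ge0}a^{-t}e_\pi(\kappa_0)=a\,e_\pi(\kappa_0).$$
Thus $M_nv_\pi=0$. Since $D_n=3M_n$ commutes with $\sigma$, the result follows. ∎

### 5.5 Eliminating negative coefficients

The combination $D_n$ is not itself an update. To obtain one, we let $\sigma$ play the role of $-1$. We write $3T_2$ for the disjoint union of three copies of $T_2$, so that a $3T_2$-graph is a triple of $T_2$-graphs.

**Theorem 9.** *For every r.e. set $Z\subseteq\mathbb N$, there are updates*
$$\mathsf{In}:T_2\rightsquigarrow3T_2,\qquad\mathsf{Step}:3T_2\rightsquigarrow3T_2,\qquad\mathsf{Out}:3T_2\rightsquigarrow T_2$$
*such that $U_n=\mathsf{Out}\;\mathsf{Step}^n\,\mathsf{In}$ is lossy if and only if $n\in Z$. More precisely:*

1. *If $n\notin Z$, then $(U_n)_F$ is invertible for every connected $F$.*
2. *If $n\in Z$, there is a disjoint union $G$ of coloured directed cycles such that $G\not\cong\sigma G$ and $U_n(G)\cong U_n(\sigma G)$.*
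3. *Every $U_n$ has the identity update as a summand.*

*Proof.* Expanding the definition of $D_n$ gives
$$2^{n+1}D_n=2^nB_1+B_2J^nR,$$
where
$$B_1=2C+(3I-C)(2aI-2A),\qquad B_2=2(a-1)(C-3I).$$
Each $B_i$ is independent of $n$ and can be written as $P_i-Q_i$, where $P_i$ and $Q_i$ are tame updates. Let $B_i^\sharp$ be the tame update $P_i+\sigma Q_i$, and choose an integer
$$b\ge\max\bigl(2,\ \|J\|,\ \|B_1^\sharp\|+\|B_2^\sharp\|\,\|R\|\bigr).$$
Define the three updates by
$$\begin{aligned}
\mathsf{In}(G)&=(G,\ R(G),\ G),\\
\mathsf{Step}(G_1,G_2,G_3)&=(2G_1,\ J(G_2),\ bG_3),\\
\mathsf{Out}(G_1,G_2,G_3)&=B_1^\sharp(G_1)+B_2^\sharp(G_2)+b(I+\sigma)(G_3).
\end{aligned}$$
Each is a span: its middle graph is the disjoint union of those of the displayed updates, mapped to the appropriate copies of $T_2$. Their composite is
$$U_n=2^nB_1^\sharp+B_2^\sharp J^nR+b^{n+1}(I+\sigma),\tag{4}$$
which proves claim 3.

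For each connected $F$, the domain of the involution $\sigma_F$ is the direct sum of its eigenspaces for $1$ and $-1$. Every term of (4) preserves both.

On the first eigenspace, the last term acts as $2b^{n+1}I$, while the other two together have norm at most $b^{n+1}$. Hence $(U_n)_F$ is invertible there. On the second, $B_i^\sharp$ acts as $B_i$ and the last term vanishes, so $(U_n)_F$ agrees with $2^{n+1}(D_n)_F$. Claim 1 now follows from Proposition 8.

If $n\in Z$, take $X$ from Proposition 8. Every $\langle F,X\rangle$ lies in the second eigenspace, so $U_nX=0$ by Proposition 1. Scale $X$ to have integer coefficients, and let $G$ be its positive part. Since $\sigma X=-X$, we have $X=G-\sigma G$, which proves claim 2. ∎

## 6 Consequences for audit trails

### 6.1 Certifying that an update can be undone

**Corollary 10.** *Losslessness of a single update $T_2\rightsquigarrow T_2$ is $\Pi^0_1$-complete. In particular:*

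1. *No r.e. class of lossless updates contains all the lossless updates $T_2\rightsquigarrow T_2$.*
2. *No computable function of the size of a lossy update $T_2\rightsquigarrow T_2$ bounds the size of the smallest pair of data graphs that it confuses.*

*Proof.* The lossy updates form an r.e. set, since we can search for a pair of graphs that are confused. For hardness, apply Theorem 9 to the halting problem; the composite span $U_n$ is computable from $n$. If either of the numbered claims failed, losslessness would be decidable. ∎

By Proposition 4, the number of nodes of the schema cannot be reduced.

### 6.2 The size of the trail

Suppose that the trail may store a record computed from $G$, and that $G$ must be recovered up to isomorphism from this record and $U(G)$.

**Definition.** The *cost* of $U$ at size $\nu$ is $\lceil\log_2p\rceil$, where $p$ is the largest number of pairwise non-isomorphic data graphs, each with at most $\nu$ nodes, whose images under $U$ are all isomorphic.

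This is the least length, in bits, of a fixed-length record that permits recovery for all data graphs with at most $\nu$ nodes.

Let $T_3$ be the complete graph with loops on $\{0,1,*\}$. Apply the rule $U_n$ at the inclusion $T_2\rightarrowtail T_3$. The resulting update $\widehat U_n:T_3\rightsquigarrow T_3$ has the middle graph of $U_n$ with one further node. That node is sent to $*$ by both legs, has a loop, and is joined in both directions to every other node.

**Theorem 11.** *If $n\notin Z$, the cost of $\widehat U_n$ is zero at every size. If $n\in Z$, its cost is $\Theta(\nu)$, with constants depending on the update, and the lower bound holds for connected data graphs of bounded degree. Consequently, no algorithm distinguishes the updates $T_3\rightsquigarrow T_3$ of zero cost from those of linear cost.*

*Proof.* Let $n\notin Z$ and let $F$ be connected. The matrix $(\widehat U_n)_F$ is block diagonal, with one block for each choice of the set of nodes of $F$ coloured $*$. If deleting those nodes leaves components $F_1,\dots,F_p$, the block is
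$$(U_n)_{F_1}\otimes\dots\otimes(U_n)_{F_p},$$
where the empty product is $1$. Every block is invertible by Theorem 9, so $\widehat U_n$ is lossless.

Let $n\in Z$, take $G$ from Theorem 9 and put $g=|G|$. For $\beta\in\{0,1\}^t$, construct $H_\beta$ from a directed path of $t$ nodes of type $*$. Give the $j$th node of the path its own copy of $\sigma^{\beta_j}G$, and an edge to every node of that copy.

Each $H_\beta$ is connected, has $t(g+1)$ nodes and has degree at most $g+2$. An isomorphism between two of them must match their paths node by node, so they are pairwise non-isomorphic. The update preserves the path and replaces each attached copy by a copy of $U_n(G)\cong U_n(\sigma G)$, attached in the same way. All $2^t$ images are therefore isomorphic, and the cost is at least $\lfloor\nu/(g+1)\rfloor$.

For the upper bound, $U_n$ has the identity as a summand, so every $H$ is isomorphic to an induced subgraph of $\widehat U_n(H)$. The latter has $O(|H|)$ nodes, and one bit for each of them identifies that subgraph.

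The final assertion follows by taking $Z$ undecidable. ∎

## 7 Conclusions

We have shown that one natural form of the audit trail question of [8] has no algorithmic answer. The main result can be stated as follows:

> Given an SqPO rule that rewrites the complete two-node schema to itself, it is undecidable whether canonical backward propagation allows every data graph to be recovered up to isomorphism.

The result depends on quantifying over all data graphs and on the absence of keys. Suppose instead that every data node carries a unique key, inherited by its clones and respected by isomorphisms. Two different data graphs then differ on a set of at most two keys, and propagation commutes with restriction to that set, so losslessness is decidable by a finite search. Keys thus avoid the obstacle, at the price of storing the origin of every node.

Two questions remain open. The first is to classify the fixed schemas for which losslessness is decidable; we do not know the answer for two disjoint nodes with loops. The second is whether the problem remains undecidable when the data is restricted to trees, since our construction makes essential use of cycles.
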